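# Causal Logistic Bandits with Cube-Root Counterfactual Fairness Violations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal logistic bandits in which every decision should be counterfactually fair up to a threshold, while only factual rewards are observed. Chen, Tian and Quinn (2025) stated $\widetilde O(\sqrt T)$ bounds on regret and cumulative violation for this problem. Huh, Bae and Lee (2026) showed that a coverage condition is needed and that the worst-case rate is then $T^{2/3}$. We show that, at typical thresholds, the violation can be polynomially smaller than either rate. Our algorithm has regret with leading term $\widetilde O(n\sqrt T)$ on every $n$-dimensional instance, without Slater's condition. If the protected attribute has overlap, or the fair decisions cover the feature space, its violation is $\widetilde O(T^{1/3})$ at every regular threshold. In analytic models almost every threshold is regular. Where fairness has a positive marginal price, the regret is moreover negative. We prove lower bounds that match the violation rate up to logarithmic factors.

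## 1. Introduction

Systems that make decisions about people often learn while they operate. Counterfactual fairness (Kusner et al., 2017) asks that a person's outcome would be about the same under another value of a protected attribute. Chen et al. (2025) imposed this requirement on logistic bandits. Their main theorem states square-root bounds on both regret and constraint violation. The difficulty is that playing a decision reveals nothing directly about its counterfactual outcome. The missing information may have to be bought by playing poor decisions, which leads to the $T^{2/3}$ minimax rate of Huh et al. (2026).

In this paper we show that the learner can usually earn the cost of that information. Suppose it relaxes the fairness threshold by $\epsilon$. At a typical threshold, this changes the best decision in a fraction of order $\epsilon$ of the rounds. The reward therefore rises by order $T\epsilon$, whereas the violation is only of order $T\epsilon^2$. Learning the constraint to accuracy $\epsilon$ costs order $\epsilon^{-2}$ in reward. The gain covers this cost at $\epsilon\approx T^{-1/3}$, where the violation is $T^{1/3}$.

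### 1.1. Our Contributions

- We give an algorithm, Surplus-Financed Exploration (SFE), that pays for exploration out of certified reward surplus. Its leading regret term contains neither the parameter radius nor a Slater constant. Its violation is $\widetilde O(T^{1/3})$ at regular thresholds, without knowledge of the regularity constants (Theorem 1).
- Under overlap and a positive price of fairness, we determine the optimal violation up to logarithms, jointly in the horizon, dimension, overlap, margin and price (Theorems 2 and 3).
- We show that the exponent $1/3$ is optimal on a set of parameters of positive measure in one fixed model. We also show that coverage by unfair decisions does not suffice for it (Theorem 4).

**Table 1.** Leading terms, without logarithms. Our rows are stated under overlap $p$, with margin constant $L$ and price $s$ (Definition 1). Here $S$ is the parameter radius, $\rho$ is at least twice the inverse Slater constant, $K$ is the number of decisions, and $V_\star$ is the information scale of Huh et al. For †, see Sections 1.2 and 2.2.

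| Result | Setting | Regret | Violation |
|---|---|---|---|
| Chen et al. (2025)† | Slater | $\rho nS\sqrt T$ | $nS\sqrt T$ |
| Huh et al. (2026) | Full-rank coverage, any threshold | $(V_\star\min\{\log K,n\})^{1/3}T^{2/3}$ | the same |
| Theorem 1(iv) | Free threshold | $n\sqrt T$ | $L^{1/3}(n^2/p)^{2/3}T^{1/3}$ |
| Theorem 1(iii) | Priced threshold | $n\sqrt T$; negative for large $T$ | $L(n^2/(ps))^{2/3}T^{1/3}$ |
| Theorems 2 and 3 | Priced, constants known | negative for large $T$ | $L(n^2/s+n^2/(pL))^{2/3}T^{1/3}$, optimal |

### 1.2. Related Work

Two lines of work are closest to ours.

The first concerns counterfactually fair bandits, introduced by Huang et al. (2022). We use the model of Chen et al. (2025). Huh et al. (2026) proved that its assumptions alone allow linear loss. They then obtained matching $T^{2/3}$ bounds when the factual covariance, pooled over all decisions, has full rank. They also describe a 2026 follow-up by Chen et al. that uses a stronger diversity condition and forced exploration. Our two performance measures are those of Huh et al. Their lower bound implies that no result like ours can hold uniformly over all instances and thresholds.

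The second concerns unknown constraints with direct feedback. Gangrade et al. (2024) analyze optimism about both reward and feasibility. They obtain square-root violation, and polylogarithmic bounds for violations above a fixed tolerance. We use their screening principle, as do Huh et al.

Several other ideas are borrowed. Tightening a constraint to exchange reward for feasibility appears in Mahdavi et al. (2012); we move the threshold in the opposite direction. Spending accumulated reward on exploration comes from conservative bandits (Wu et al., 2016). Querying when an interval is wide is selective sampling (Cesa-Bianchi et al., 2009), and counting such rounds follows Russo and Van Roy (2013). Margin conditions on reward gaps are standard (Goldenshluger and Zeevi, 2013). For unconstrained logistic bandits, a leading term free of polynomial dependence on $S$ is known (Lee et al., 2024).

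### 1.3. Preliminaries

Let $g(z)=1/(1+e^{-z})$ and $[z]_+=\max\{z,0\}$. We write $\lesssim$ for inequality up to a universal constant, and $\widetilde O$ hides logarithmic factors. For a positive definite matrix $A$, let $\|x\|_A^2=x^\top Ax$. A maximum over an empty set is $-\infty$. A number is *dyadic* if it equals $2^{-j}$ for an integer $j\ge0$. Throughout, $T\ge2$ and $\alpha\in(0,1)$.

## 2. A Theoretical Framework for Fairness at Regular Thresholds

### 2.1. Logistic bandits with a protected attribute

In round $t$ the learner sees a context $(u_t,a_t)$, drawn i.i.d. from an unknown law. Here $a_t\in\{0,1\}$ is the protected attribute. The variable $u_t$ collects the confounded features, the intermediate features and the decision set $\mathcal D_t$. It determines known feature vectors $x_t(a,d)\in\mathbb R^n$ for both values of $a$.

The mean outcome under the interventions $do(a)$ and $do(d)$, and the size of the counterfactual effect, are
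$$\mu_t(a,d)=g(x_t(a,d)^\top\theta_*),\qquad c_t(d)=|\mu_t(1,d)-\mu_t(0,d)|.$$
The learner chooses $d_t\in\mathcal D_t$ and observes only $Y_t\sim\mathrm{Bernoulli}(\mu_t(a_t,d_t))$. A decision is *fair* if $c_t(d)\le\tau$.

### 2.2. Regret and counterfactual fairness violations

Define the best reward at threshold $\tau'$, and its mean, by
$$v_t(\tau')=\max\{\mu_t(a_t,d):c_t(d)\le\tau'\},\qquad v(\tau')=\mathbb E\,v_t(\tau').$$
The criteria in equations (6) and (7) of Chen et al. (2025) are
$$\mathcal R(T)=\sum_{t=1}^T\big(v_t(\tau)-\mu_t(a_t,d_t)\big),\qquad \mathcal V(T)=\sum_{t=1}^T[c_t(d_t)-\tau]_+ .$$
Violations cannot cancel across rounds. Regret is signed, and our results use this.

Chen et al. state their theorem for a larger regret $\mathcal R_+\ge\mathcal R$. Its comparator in each round is the best distribution over decisions whose average effect is at most $\tau$. That comparator is incompatible with $\mathcal V$, so we work with $\mathcal R$.

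**Proposition 1.** *There is an instance with Slater constant $1/8$, in which $a_t$ is a fair coin, such that every decision sequence satisfies $\mathcal R_+(T)+2\mathcal V(T)\ge\frac18\sum_ta_t$.*

### 2.3. Model assumptions and definition

**Assumption 1 (Boundedness).** All features have norm at most one, and $\|\theta_*\|\le S$ for a known $S\ge1$. We write $\kappa$ for the supremum of $1/\dot g(x^\top\theta_*)$ over all features $x$.

**Assumption 2 (Feasibility).** We have $\mathbb E|\mathcal D_t|<\infty$, and $\mathcal D_t$ contains a fair decision almost surely. The learner need not know which decision is fair.

**Assumption 3 (Observability).** At least one of the following holds for some $p>0$.

- **(O) Overlap.** Almost surely, $\mathbb P(a_t=a\mid u_t)\ge p$ for both $a$. In this case put $\zeta=1$.
- **(C) Fair coverage.** There is $\chi\in(0,1]$ such that, for every unit vector $q$, with probability at least $p$ some fair $d$ has $|q^\top x_t(a_t,d)|\ge\chi$. In this case take any $0<\zeta\le\chi/(2\kappa)$.

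Condition (O) is the usual strict overlap condition of causal inference, and involves no eigenvalue bound. Condition (C) allows arbitrary counterfactual feature maps. If some fair policy has feature second moment at least $\lambda I$, then (C) holds with $p=\chi^2=\lambda/2$. The algorithm is given $\zeta$ but not $p$.

Let $I_t(y)$ be the indicator that some $d\in\mathcal D_t$ has $|c_t(d)-\tau|\le y$.

**Definition 1 (Regular threshold).** Let $L\ge1$, $\epsilon_0>0$ and $0\le\epsilon_-\le\epsilon_0$. Suppose that
$$\mathbb E I_t(y)\le Ly\qquad\text{for all }y\ge\epsilon_-.\tag{1}$$
The threshold $\tau$ is *priced*, with price $s>0$, if $\epsilon_0\le s/(12L)$ and
$$v(\tau+3y)-v(\tau+2y)\ge sy\qquad\text{for all }y\in[\epsilon_-,\epsilon_0].\tag{2}$$
It is *free* if $\epsilon_-=0$ and $v$ is finite and constant on $[\tau-5\epsilon_0,\tau+5\epsilon_0]$. It is *regular* if it is priced or free.

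The left side of (2) is at most $\mathbb EI_t(3y)$, so $s\le3L$. In both cases $\epsilon_0\le1$.

Let $\tau_{\min}$ be the essential supremum of $\min_dc_t(d)$. Call $\tau$ *degenerate* if $v'(\tau)=0$ although $v$ is not constant near $\tau$.

**Proposition 2.** *Suppose $\mathbb E|\mathcal D_t|<\infty$.*

1. *Almost every nondegenerate $\tau\in(\tau_{\min},1)$ is regular with $\epsilon_-=0$, and is priced when $v'(\tau)>0$.*
2. *The degenerate thresholds form a null set if $v$ is piecewise analytic. This holds when the decision set is fixed and finite, $u_t$ lies in a compact box, and the features and the joint density of $(u_t,a_t)$ are analytic in $u_t$ near that box.*

## 3. Methods for Surplus-Financed Exploration

We first construct confidence intervals. We then give the algorithm and its guarantees.

### 3.1. Convex confidence set

Let $\Theta$ be the ball of radius $S$, and let $\mathcal L_t$ be the negative log-likelihood of the first $t-1$ outcomes. Put
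$$\beta=2n\log(3ST)+2\log(2/\alpha)+2,$$
$$\Gamma=2500\,n\beta\log(1+S^2T),\qquad \Gamma_0=1300\,\kappa S^2n\beta\log(1+T).$$
Thus $\Gamma=\widetilde O(n^2)$ and $\Gamma_0=\widetilde O(\kappa S^2n^2)$. Starting from $\mathcal C_0=\Theta$, define
$$\mathcal C_t=\mathcal C_{t-1}\cap\{\theta:\mathcal L_t(\theta)\le\min\nolimits_\Theta\mathcal L_t+\beta\}.$$
Let $[\underline\mu_t(a,d),\overline\mu_t(a,d)]$ be the range of $g(x_t(a,d)^\top\theta)$ over $\mathcal C_t$. Denote its length by $w_t(a,d)$, and write $w_t=w_t(a_t,d_t)$.

**Proposition 3.** *Under Assumption 1, the following holds for any policy with probability at least $1-\alpha/2$. We have $\theta_*\in\mathcal C_t$ for all $t\le T$. Moreover, after removing at most $\Gamma_0$ exceptional rounds, $\sum_tw_t^2\le\Gamma$.*

This controls only the features that were actually played.

### 3.2. Online learning algorithm

Let $\underline c_t(d)$ be the distance between the two confidence intervals of $d$. Define
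$$\mathcal P_t(y)=\{d:\underline c_t(d)\le\tau+y\},\qquad U_t(y)=\max_{d\in\mathcal P_t(y)}\overline\mu_t(a_t,d).$$

**Algorithm 1 (SFE).** The inputs are $T,\alpha,S,\tau,\zeta$ and a budget $B>0$. Set $\Lambda=\Gamma/\zeta^2$ and $Q_1=B$. In round $t$:

1. Set $\sigma_t=0$ and compute
$$\epsilon_t=\sqrt{\Lambda/Q_t},\qquad F_t=\max_{d\in\mathcal P_t(3\epsilon_t)}w_t(a_t,d),\qquad k_t=U_t(3\epsilon_t)-U_t(-2\epsilon_t).$$
2. **Probe.** If $F_t>\zeta\epsilon_t$, play a decision attaining $F_t$.
3. **Retreat.** Otherwise, if $k_t\le\epsilon_t$ and all earlier fees plus $k_t$ total at most $B$, play a decision attaining $U_t(-2\epsilon_t)$ and record the fee $k_t$.
4. **Earn.** Otherwise, play a decision attaining $U_t(3\epsilon_t)$ and set $\sigma_t=U_t(3\epsilon_t)-U_t(0)$.
5. Observe $Y_t$ and set $Q_{t+1}=Q_t+\sigma_t/2$.

If $\mathcal C_t$ or $\mathcal P_t(0)$ is empty, play arbitrarily and keep $\sigma_t=0$. This does not happen on the event of Proposition 3.

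The surplus $\sigma_t\in[0,1]$ is the optimistic gain over every decision that could be fair. Half of it is invested in a smaller tolerance, so $\epsilon_t$ is nonincreasing. The retreat step avoids violations that would earn nothing. Each round needs one likelihood fit and $4|\mathcal D_t|$ linear optimizations over a convex set.

### 3.3. Regret and constraint violation bounds

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies the following with probability at least $1-\alpha$. Parts (ii)–(iv) also require Assumption 3.*

*(i) The regret satisfies $\mathcal R(T)\le\sqrt{\Gamma T}+\Gamma_0+2B$.*

*(ii) At any threshold, $\mathcal V(T)\lesssim T\sqrt{\Lambda/B}+\sqrt{\Lambda T/p}+\Gamma_0/p$.*

*(iii) Suppose that $\tau$ is priced, $B\ge\Lambda/\epsilon_0^2$, and $\epsilon_*:=(\Lambda/(psT))^{1/3}\ge\epsilon_-$. Then*
$$\mathcal V(T)\lesssim L\Big(\frac{\Lambda}{ps}\Big)^{2/3}T^{1/3}+\frac{L\Gamma_0}{ps}.$$
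*If also $10\epsilon_*\le\min\{1,\sqrt{\Lambda/\Gamma_0}\}$, then*
$$\mathcal R(T)\le\sqrt{\Gamma T}+\Gamma_0+3B-\tfrac1{100}\Lambda^{1/3}(psT)^{2/3}.$$

*(iv) Suppose that $\tau$ is free, $B\ge\Lambda/\epsilon_0^2$, and $B\ge C_0\big(\sqrt{(L+1/p)\Lambda T}+\Gamma_0/p\big)$ for a sufficiently large universal constant $C_0$. Then*
$$\mathcal V(T)\lesssim L^{1/3}(\Lambda/p)^{2/3}T^{1/3}+\Gamma_0/p.$$

**Corollary 1.** *Fix an instance satisfying Assumptions 1–3 whose threshold is regular with $\epsilon_-=0$. Take $\alpha=1/T$ and $B=\sqrt{\Gamma T}\log T$. For all large $T$, with probability at least $1-1/T$,*
$$\mathcal R(T)=O(n\sqrt T\log^2T),\qquad \mathcal V(T)=O(T^{1/3}\log^{4/3}T),\qquad \sum_t(c_t(d_t)-\tau)<0.$$
*The constant in the violation bound depends on the instance. If the threshold is priced, then also $\mathcal R(T)\le-T^{2/3}$.*

**Remark 1.** (1) Compared with the bounds stated by Chen et al., the leading regret term drops the factor $\rho S$, and the violation exponent falls from $1/2$ to $1/3$. Slater's condition is not used. The violation bound instead needs observability and regularity.

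(2) With $B=T^{2/3}$, parts (i) and (ii) retain the worst-case exponent $2/3$ of Huh et al. at every threshold. The same run has $\widetilde O(T^{1/3})$ violation at regular thresholds, and eventually negative regret at priced ones.

(3) The surplus comes from slightly unfair decisions, all of which are charged in $\mathcal V$. We make no claim about the sum of the positive parts of the per-round regret.

*Proof Sketch of Theorem 1.* Apart from exceptional rounds, there are at most $Q_{T+1}$ probes. The earning rounds reduce the regret by $2(Q_{T+1}-B)$, which pays for them.

Observability shows that rounds with a width above both $y$ and the current tolerance, on either the factual or the counterfactual side, number $\widetilde O(y^{-2})$. At a priced threshold, the surplus grows at an average rate of order $sy$ while $\epsilon_t>y$. The tolerance therefore reaches $y$ within $\widetilde O(y^{-3})$ rounds.

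By (1), only a fraction $O(Ly)$ of those rounds can have a violation of order $y$. Violations of that order thus total $\widetilde O(1/y)$. Violations below $y_0$ total about $LTy_0^2$. Summing over dyadic $y\ge y_0\approx T^{-1/3}$ gives the rate. Appendix D has the full proof. ∎

### 3.4. Improved bounds with known constants

A fixed tolerance gives a sharper dependence on $p$, $s$ and $L$ when these are known.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $\tau$ is priced, and*
$$\epsilon:=\Big(\frac{4\Lambda}{T}\Big(\frac1s+\frac1{pL}\Big)\Big)^{1/3}\in[\epsilon_-,\epsilon_0].$$
*Run Algorithm 1 with $\epsilon_t\equiv\epsilon$ and without the retreat step. With probability at least $1-\alpha$,*
$$\mathcal R(T)\le\sqrt{\Gamma T}+2\Gamma_0-\tfrac14sT\epsilon,\qquad \mathcal V(T)\lesssim LT\epsilon^2+\Gamma_0/p.$$

## 4. Lower Bounds

Both results below hold even if the learner knows the context law and the horizon.

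**Theorem 3.** *Let $n\ge2$, $0<p\le1/2$, $L\ge4$ and $0<s\le\min\{1,L/32\}$. Suppose that*
$$\eta:=\Big(\frac{n^2}{T}\Big(\frac1s+\frac1{pL}\Big)\Big)^{1/3}\le\epsilon_0:=\frac{s}{12L}.$$
*Consider the instances with $S=5$ that satisfy Assumptions 1, 2 and (O), and in which $\tau=1/4$ is priced with constants $s,L,\epsilon_0$ and $\epsilon_-=\eta$. For every algorithm, some such instance has*
$$\mathbb E\mathcal R(T)\ge10^{-3}sT\eta\qquad\text{or}\qquad\mathbb E\mathcal V(T)\ge10^{-7}LT\eta^2.$$

Note that $s\eta\ge12L\eta^2$. Together with Theorem 2 at $\alpha=1/T$, this shows that for large $T$ the minimax value of $\max\{\mathbb E\mathcal R,\mathbb E\mathcal V\}$ on this class is
$$\widetilde\Theta\Big(L\Big(\frac1s+\frac1{pL}\Big)^{2/3}n^{4/3}\,T^{1/3}\Big).$$
The adaptive bound in Theorem 1(iii) matches it whenever $p$ or $s/L$ is bounded below.

The instances in Theorem 3 depend on $T$. The next result uses fixed models.

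**Theorem 4.** *Let $\delta=1/2000$ and $|\tau-1/4|\le1/64$. There are two models with $n=2$, two decisions and an unknown parameter $\varphi\in[-1/64,1/64]$. In both, $\tau$ is priced with $\epsilon_-=0$ for every $\varphi$.*

- *Model (a) has overlap $1/2$. For it, put $h=T^{-1/3}$.*
- *Model (b) has a full-rank factual covariance when pooled over decisions. For it, put $h=T^{-1/4}$.*

*In either model, if $h\le1/128$, then for every algorithm a set of $\varphi$ of measure at least $1/128$ has*
$$\mathbb E\mathcal R(T)>\delta hT\qquad\text{or}\qquad\mathbb E\mathcal V(T)>\delta^2h^2T.$$

By the reverse Fatou lemma, a set of fixed parameters of positive measure satisfies this alternative for infinitely many $T$. So in model (a), regret $o(T^{2/3})$ and violation $o(T^{1/3})$ cannot both hold almost everywhere. In model (b) the same is true of regret $o(T^{3/4})$ and violation $o(\sqrt T)$. Hence the word "fair" cannot be dropped from condition (C).

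## 5. Conclusion

At regular thresholds, and under observability, square-root regret is compatible with $\widetilde O(T^{1/3})$ counterfactual fairness violation. This exponent is optimal.

Three questions remain. (1) Our cube-root bound does not cover degenerate thresholds. (2) The lower bound $n^{4/3}$ uses exponentially many decisions, and small decision sets may allow a better dependence on $n$. (3) We have not optimized $\Gamma_0$ or the constants under condition (C).

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Bakhtiari, A., Ayoub, A., Robertson, S., Janz, D., and Szepesvári, C. Eluder dimension: localise it! arXiv:2601.09825, 2026.

Cesa-Bianchi, N., Gentile, C., and Orabona, F. Robust bounds for classification via selective sampling. *ICML*, 2009.

Chen, J., Tian, J., and Quinn, C. J. Causal logistic bandits with counterfactual fairness constraints. *ICML*, 2025.

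Comte, G., Lion, J.-M., and Rolin, J.-P. Nature log-analytique du volume des sous-analytiques. *Illinois Journal of Mathematics*, 44, 2000.

Gangrade, A., Chen, T., and Saligrama, V. Safe linear bandits over unknown polytopes. *COLT*, 2024.

Goldenshluger, A. and Zeevi, A. A linear response bandit problem. *Stochastic Systems*, 3, 2013.

Huang, W., Zhang, L., and Wu, X. Achieving counterfactual fairness for causal bandit. *AAAI*, 2022.

Huh, J., Bae, S., and Lee, D. Minimax optimal regret for causal logistic bandits with counterfactual fairness. arXiv:2610.01377, 2026.

Kusner, M. J., Loftus, J., Russell, C., and Silva, R. Counterfactual fairness. *NeurIPS*, 2017.

Lee, J., Yun, S.-Y., and Jun, K.-S. A unified confidence sequence for generalized linear models, with applications to bandits. *NeurIPS*, 2024.

Mahdavi, M., Jin, R., and Yang, T. Trading regret for efficiency: online convex optimization with long term constraints. *JMLR*, 13, 2012.

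Russo, D. and Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

Wu, Y., Shariff, R., Lattimore, T., and Szepesvári, C. Conservative bandits. *ICML*, 2016.

## Organization of the Appendix

- Appendix A states two standard lemmas.
- Appendix B proves Propositions 1 and 2.
- Appendix C proves Proposition 3.
- Appendix D proves the upper bounds.
- Appendix E proves the lower bounds.

## A. Technical Lemmas

Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history before the context of round $t$ arrives.

**Lemma 1.** *Let $Z_t\in[0,1]$ be adapted and let $b>0$. Each of the following fails with probability at most $e^{-b}$:*
$$\sum_{t\le T}Z_t\le2\sum_{t\le T}\mathbb E_tZ_t+b,\qquad \sum_{t\le T}\mathbb E_tZ_t\le2\sum_{t\le T}Z_t+2b.$$

*Proof.* Convexity gives $\mathbb E_te^{\lambda Z_t}\le\exp((e^\lambda-1)\mathbb E_tZ_t)$. Apply Markov's inequality to the resulting supermartingales for $\lambda=\pm1$, and use $e-1\le2$ and $1-e^{-1}\ge1/2$. ∎

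**Lemma 2** (Abbasi-Yadkori et al., 2011, Lemma 11). *If $\|z_t\|\le1$ and $A_t=\lambda I+\sum_{i<t}z_iz_i^\top$ with $\lambda>0$, then*
$$\sum_{t\le T}\min\{1,\|z_t\|^2_{A_t^{-1}}\}\le2n\log(1+T/\lambda).$$

## B. Proofs for the Framework

### B.1. Proof of Proposition 1

Take $n=1$, $\theta_*=\log3$, features in $\{0,1\}$ and $\tau=1/8$. One decision has mean $1/2$ under both attributes, which gives Slater constant $1/8$. The other has mean $3/4$ under $a=1$ and mean $1/2$ under $a=0$.

When $a_t=1$, the randomized comparator mixes the two equally and earns $5/8$. The two decisions then have regret and violation $(1/8,0)$ and $(-1/8,1/8)$. Either one adds $1/8$ to $\mathcal R_++2\mathcal V$. Rounds with $a_t=0$ add a nonnegative amount. ∎

### B.2. Proof of Proposition 2

The measure $\nu(A)=\mathbb E\,\#\{d:c_t(d)\in A\}$ is finite, and $\mathbb EI_t(y)\le\nu([\tau-y,\tau+y])$. By Lebesgue's differentiation theorem, for almost every $\tau$ the ratio $\nu([\tau-y,\tau+y])/y$ has a finite limit as $y\downarrow0$. The ratio is then bounded on $(0,\infty)$, which gives (1).

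The monotone function $v$ is differentiable almost everywhere. If $v'(\tau)>0$, then
$$v(\tau+3y)-v(\tau+2y)=v'(\tau)y+o(y),$$
so (2) holds with $s=v'(\tau)/2$ and a small enough $\epsilon_0$. If $v$ is constant near $\tau$, the threshold is free. This proves part 1.

On an interval where $v$ is analytic, either $v$ is constant or the zeros of $v'$ are isolated. This gives the first claim of part 2.

For the second claim, let $q(a,u)$ be the joint density. Then $v(\tau')$ is the sum over $a$ of the volumes of
$$\bigcup_d\{(u,r):u\text{ in the box},\ c(u,d)\le\tau',\ 0\le r\le q(a,u)\mu(a,u,d)\}.$$
For $\tau'\in[0,1]$, these sets are the fibres of a compact semianalytic set, which is globally subanalytic. Comte et al. (2000) prove that finite fibre volumes of a globally subanalytic set are polynomials in globally subanalytic functions of the parameter and their logarithms. In one variable, such functions are analytic outside a finite set. ∎

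## C. Confidence Sets

We prove Proposition 3 with the standard likelihood–Hellinger inequality, followed by a localization step in the spirit of Lee et al. (2024) and Bakhtiari et al. (2026). Write $x_t=x_t(a_t,d_t)$ and $\nu_t=\dot g(x_t^\top\theta_*)$.

**Validity.** Define
$$H(z,z')=1-\sqrt{g(z)g(z')}-\sqrt{g(-z)g(-z')},\qquad H_i(\theta)=H(x_i^\top\theta,x_i^\top\theta_*).$$
The function $H$ is nonnegative and $\frac12$-Lipschitz in $z$.

Given the past and $x_i$, the square root of the likelihood ratio of $\theta$ to $\theta_*$ in round $i$ has mean $1-H_i(\theta)\le e^{-H_i(\theta)}$. Hence
$$\exp\Big(\sum_{i<t}H_i(\theta)-\tfrac12\big(\mathcal L_t(\theta)-\mathcal L_t(\theta_*)\big)\Big)$$
is a supermartingale.

Apply Ville's inequality on a $1/T$-net of $\Theta$ of size at most $(3ST)^n$. Since $\mathcal L_t$ is $T$-Lipschitz, moving to the nearest net point changes the exponent by at most one. So with probability at least $1-\alpha/2$, for all $t\le T$ and $\theta\in\Theta$,
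$$0\le\sum_{i<t}H_i(\theta)\le\tfrac12\big(\mathcal L_t(\theta)-\mathcal L_t(\theta_*)+\beta\big).$$
It follows that $\theta_*\in\mathcal C_t$, and that $\sum_{i<t}H_i(\theta)\le\beta$ for $\theta\in\mathcal C_t$.

**A quadratic lower bound.** Let $r=\min\{1,|z-z'|\}$. By symmetry we may assume $z'\le0$. Since $(\log g)'\ge1/4$ on $(-\infty,1]$,
$$\big|\sqrt{g(z)}-\sqrt{g(z')}\big|\ge\sqrt{g(z')}\,(1-e^{-r/8})\ge\sqrt{g(z')}\,r/9.$$
The quantity $H(z,z')$ is at least half the square of the left side, so $H(z,z')\ge\dot g(z')r^2/162$. Thus every $\theta\in\mathcal C_t$ satisfies
$$\sum_{i<t}\nu_i\min\{1,(x_i^\top(\theta-\theta_*))^2\}\le162\beta.\tag{3}$$

**Exceptional rounds.** Put $b_t=\max_{\theta\in\mathcal C_t}|x_t^\top(\theta-\theta_*)|$, and call round $t$ exceptional if $b_t>1$. Let $V_t=I+\sum_{i<t}x_ix_i^\top$.

Since $|x_i^\top(\theta-\theta_*)|\le2S$ and $\nu_i\ge1/\kappa$, inequality (3) gives
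$$\|\theta-\theta_*\|_{V_t}^2\le648\kappa S^2\beta+4S^2\le650\kappa S^2\beta .$$
Cauchy–Schwarz and Lemma 2 yield $\sum_tb_t^2\le\Gamma_0$. So at most $\Gamma_0$ rounds are exceptional.

**Other rounds.** Let $A_t=S^{-2}I+\sum_i\nu_ix_ix_i^\top$, where the sum runs over nonexceptional $i<t$. For those $i$, the truncation in (3) is inactive because $\mathcal C_t\subseteq\mathcal C_i$. Hence $\|\theta-\theta_*\|_{A_t}^2\le162\beta+4\le164\beta$ on $\mathcal C_t$. For nonexceptional $t$ it follows that
$$\nu_tb_t^2\le164\beta\min\{1,\nu_t\|x_t\|^2_{A_t^{-1}}\}.$$

Since $|\ddot g|\le\dot g$ and $b_t\le1$, we have $w_t\le2e\nu_tb_t$. As $\nu_t\le1/4$, this gives $w_t^2\le e^2\nu_tb_t^2$. By Lemma 2, the sum over nonexceptional rounds is at most $328e^2n\beta\log(1+S^2T)\le\Gamma$. ∎

## D. Regret Guarantee and Constraint Violations

### D.1. Basic inequalities

Define
$$N(y)=\Gamma_0+\Lambda/y^2,\qquad W_t=\max_{a\in\{0,1\}}\ \max_{d\in\mathcal P_t(3\epsilon_t)}w_t(a,d),$$
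$$\psi_t=[c_t(d_t)-\tau]_+,\qquad X_t=[v_t(\tau+3\epsilon_t)-v_t(\tau+2\epsilon_t)-2\epsilon_t]_+.$$
Call round $t$ *wide* if $W_t>\epsilon_t$, and *narrow* otherwise.

For each dyadic $y$, apply Lemma 1 with $b=N(y)$. We use its first inequality for the sequences
$$\mathbb 1\{\theta_*\in\mathcal C_t,\ W_t>\max(y,\epsilon_t)\},\qquad I_t(5y),\qquad\mathbb 1\{\epsilon_t>y\}I_t(10y),$$
and its second inequality for
$$\mathbb 1\{\theta_*\in\mathcal C_t,\ F_t>\zeta\max(y,\epsilon_t)\},\qquad\mathbb 1\{\epsilon_t>y\}X_t.$$
We make one further application with $b=\Gamma_0$. For Theorem 1 it is the first inequality, applied to $I_t(5\epsilon_1)$. For Theorem 2 it is the second, applied to $v_t(\tau+3\epsilon)-v_t(\tau)$.

The total failure probability is at most $e^{-\Gamma_0}(1+5\sum_{j\ge0}e^{-4^j})\le\alpha/2$. From now on we work on the intersection of these events with the event of Proposition 3.

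The intervals are valid, so $\underline c_t(d)\le c_t(d)\le\underline c_t(d)+w_t(0,d)+w_t(1,d)$. For every real $y\le3\epsilon_t$, this gives
$$c_t(d)\le\tau+y+2W_t\quad\text{for }d\in\mathcal P_t(y),\tag{4}$$
$$v_t(\tau+y)\le U_t(y)\le v_t(\tau+y+2W_t)+W_t.\tag{5}$$
Every played decision lies in $\mathcal P_t(3\epsilon_t)$. Therefore
$$\psi_t\le5\max(\epsilon_t,W_t).\tag{6}$$
Proposition 3 also gives
$$\#\{t:w_t>\zeta y\}\le N(y)\qquad\text{for all }y>0.\tag{7}$$
In particular, at most $N(y)$ probes have $\epsilon_t>y$.

The next lemma transfers (7) to counterfactual features.

**Lemma 3.** *Under Assumption 3, every dyadic $y$ satisfies*
$$\#\{t:W_t>\max(y,\epsilon_t)\}\le9N(y)/p.$$
*Moreover, $\sum_{t\text{ wide}}W_t\lesssim\sqrt{\Lambda T/p}+\Gamma_0/p$.*

*Proof.* We first show that, given any history with $\theta_*\in\mathcal C_t$,
$$\mathbb P_t(F_t>\zeta b)\ge p\,\mathbb P_t(W_t>b)\qquad\text{for all }b>0.\tag{8}$$

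Under (O), the history and $u_t$ determine $\mathcal P_t(3\epsilon_t)$, the value $W_t$, and an attribute attaining $W_t$. With conditional probability at least $p$, this attribute equals $a_t$. In that case $F_t=W_t$, which proves (8).

Under (C), let $\theta\in\mathcal C_t$ maximize $r=\|\theta-\theta_*\|$. Then $W_t\le\min(1,r)$, so we may assume $\min(1,r)>b$. With probability at least $p$, some fair decision has $|x_t(a_t,d)^\top(\theta-\theta_*)|\ge\chi r$. That decision belongs to $\mathcal P_t(3\epsilon_t)$. Since $\dot g(z+z')\ge\dot g(z)e^{-|z'|}$, its factual width is at least
$$\frac{1-e^{-\chi r}}{\kappa}\ge\frac{\chi}{2\kappa}\min(1,r)>\zeta b.$$
This proves (8) in the second case.

Now take $b=\max(y,\epsilon_t)$, which is determined by the history. If $F_t>\zeta b$, the round is a probe with $w_t>\zeta y$. By (7), this happens at most $N(y)$ times. The concentration inequalities and (8) therefore bound the required count by
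$$\frac2p\big(2N(y)+2N(y)\big)+N(y)\le\frac{9N(y)}p.$$

The second claim is trivial if $\Lambda\ge pT$. Otherwise, let $y_0$ be the least dyadic number that is at least $\sqrt{\Lambda/(pT)}$. Grouping the wide rounds according to $W_t\in(y,2y]$ gives
$$\sum_{t\text{ wide}}W_t\le Ty_0+\sum_{y\ge y_0}\frac{18yN(y)}p\le Ty_0+\frac{36}{p}\Big(\Gamma_0+\frac\Lambda{y_0}\Big).\qquad∎$$

**Lemma 4.** *Suppose that (1) holds, $y_0\ge\epsilon_-$ is dyadic, and $A\ge1$. If*
$$\#\{t:5y<\psi_t\le10y\}\le AN(y)\qquad\text{for all dyadic }y\ge y_0,$$
*then $\mathcal V(T)\le50LTy_0^2+25A(\Gamma_0+\Lambda/y_0)$.*

*Proof.* A round with $0<\psi_t\le5y_0$ has $I_t(5y_0)=1$. Such rounds contribute at most $5y_0(10Ly_0T+N(y_0))$. The remaining rounds contribute at most $\sum_{y\ge y_0}10yAN(y)\le20A(\Gamma_0+\Lambda/y_0)$. ∎

### D.2. Proof of Theorem 1

**Part (i).** Let $r_t=v_t(\tau)-\mu_t(a_t,d_t)$. By (5), $v_t(\tau)\le U_t(0)\le U_t(3\epsilon_t)$. There are three cases.

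- An earning round has $r_t+\sigma_t\le w_t$.
- A retreat has $\sigma_t=0$ and $r_t\le w_t+k_t$.
- A probe has $\sigma_t=0$ and $r_t\le1\le w_t^2/(\zeta\epsilon_t)^2\le w_t^2Q_{T+1}/\Gamma$.

In all cases $r_t+\sigma_t\le1$, and we use this bound on the exceptional rounds. On the other rounds we use Proposition 3, Cauchy–Schwarz and the cap on fees. This gives
$$\mathcal R(T)+\sum_t\sigma_t\le\Gamma_0+\sqrt{\Gamma T}+B+Q_{T+1}.$$
Since $\sum_t\sigma_t=2(Q_{T+1}-B)$, we obtain
$$\mathcal R(T)\le\sqrt{\Gamma T}+\Gamma_0+3B-Q_{T+1}.\tag{9}$$
Part (i) follows from $Q_{T+1}\ge B$.

**Part (ii).** By (6), $\mathcal V(T)\le5\epsilon_1T+5\sum_{t\text{ wide}}W_t$. Apply Lemma 3.

**Part (iii).** Fix a dyadic $y\ge\epsilon_-$. The rounds with $\epsilon_t>y$ form an initial segment of $\{1,\dots,T\}$. Let $T_y$ be its length. We claim that
$$T_y\le\frac{52N(y)}{psy}.\tag{10}$$

For $t\le T_y$ we have $\epsilon_t\in[\epsilon_-,\epsilon_0]$, because $\epsilon_1\le\epsilon_0$. The difference $v_t(\tau+3\epsilon_t)-v_t(\tau+2\epsilon_t)$ vanishes unless $I_t(3\epsilon_t)=1$. Hence (1) and (2) give
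$$\mathbb E_tX_t\ge s\epsilon_t-2\epsilon_t\cdot3L\epsilon_t\ge s\epsilon_t/2\ge sy/2.$$

Consider a narrow round that is not a probe and has $X_t>0$. By (5),
$$k_t\ge U_t(3\epsilon_t)-U_t(0)\ge X_t+\epsilon_t>\epsilon_t.$$
So it is an earning round, and $\sigma_t\ge X_t$.

Since $Q_t<\Lambda/y^2$ for $t\le T_y$, we have $\sum_{t\le T_y}\sigma_t\le2\Lambda/y^2+1\le2N(y)$. Among the first $T_y$ rounds, at most $N(y)$ are probes and at most $9N(y)/p$ are wide. As $X_t\le1$, it follows that $\sum_{t\le T_y}X_t\le12N(y)/p$. Concentration now gives
$$syT_y/2\le24N(y)/p+2N(y),$$
which proves (10).

*Violations.* Suppose $5y<\psi_t\le10y$. By (6), either $\epsilon_t>y$ and $I_t(10y)=1$, or $W_t>y\ge\epsilon_t$. By concentration, Lemma 3, (10) and $s\le3L$, the number of such rounds is at most
$$20LyT_y+N(y)+\frac{9N(y)}p\le\frac{1070L}{ps}N(y).$$
If $\epsilon_*\le1$, apply Lemma 4 with a dyadic $y_0\in[\epsilon_*,2\epsilon_*)$. This yields $\mathcal V(T)\lesssim LT\epsilon_*^2+L\Gamma_0/(ps)$, which is the stated bound. If $\epsilon_*>1$, that bound is trivial because $L\ge1$.

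*Negative regret.* Under the additional condition, choose a dyadic $y\in[5\epsilon_*,10\epsilon_*)$. Then $N(y)\le2\Lambda/y^2$, and (10) gives $T_y\le104T/125<T$. Hence $\epsilon_T\le y$, so $Q_{T+1}\ge\Lambda/(100\epsilon_*^2)$. Substitute this in (9).

**Part (iv).** The function $v_t$ is monotone, and its mean is constant on $[\tau-5\epsilon_0,\tau+5\epsilon_0]$. So $v_t$ is almost surely constant there. In a narrow round, (5) gives
$$U_t(3\epsilon_t)\le v_t(\tau+5\epsilon_t)+\epsilon_t=v_t(\tau-2\epsilon_t)+\epsilon_t\le U_t(-2\epsilon_t)+\epsilon_t.$$
Thus $k_t\le\epsilon_t$. If in addition $k_t>0$, a decision attaining $U_t(3\epsilon_t)$ lies outside $\mathcal P_t(-2\epsilon_t)$. Its effect then lies in $(\tau-2\epsilon_t,\tau+5\epsilon_t]$, so $I_t(5\epsilon_1)=1$.

The sum of $k_t$ over all rounds with $k_t\le\epsilon_t$ is consequently at most
$$\epsilon_1(10L\epsilon_1T+\Gamma_0)+\sum_{t\text{ wide}}W_t\lesssim\frac{L\Lambda T}B+\sqrt{\frac{\Lambda T}p}+\frac{\Gamma_0}p.$$
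For large enough $C_0$, that sum is at most $B$. So the cap on fees never prevents a retreat. Every narrow round is therefore a probe or a retreat, and by (4) a narrow retreat is fair.

By (6), a round with $\psi_t>5y$ must then have $W_t>\max(y,\epsilon_t)$ or be a probe with $\epsilon_t>y$. There are at most $10N(y)/p$ such rounds. Apply Lemma 4 with the least dyadic $y_0\ge(\Lambda/(pLT))^{1/3}$. If no such dyadic number exists, the claimed bound is trivial. ∎

### D.3. Proof of Corollary 1

For a fixed instance, $\Gamma$, $\Gamma_0$ and $\Lambda$ are all of order $\log^2T$. The conditions of part (iii) or part (iv) therefore hold for large $T$. This gives the bounds on $\mathcal R$ and $\mathcal V$.

For the signed sum, fix a dyadic $y\le1/(20L)$. Then $\sum_tI_t(5y)\le T/2+N(y)$. Hence
$$\sum_t(c_t(d_t)-\tau)=2\mathcal V(T)-\sum_t|c_t(d_t)-\tau|\le2\mathcal V(T)-5y\big(T/2-N(y)\big),$$
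which is negative for large $T$. ∎

### D.4. Proof of Theorem 2

Appendix D.1 applies unchanged to a constant tolerance. Every round that is not a probe has $v_t(\tau+3\epsilon)-\mu_t(a_t,d_t)\le w_t$. At most $\Lambda/\epsilon^2$ nonexceptional rounds are probes. Therefore
$$\sum_t\big(v_t(\tau+3\epsilon)-\mu_t(a_t,d_t)\big)\le\sqrt{\Gamma T}+\Gamma_0+\Lambda/\epsilon^2.$$
By (2) and concentration, $\sum_t(v_t(\tau+3\epsilon)-v_t(\tau))\ge sT\epsilon/2-\Gamma_0$. The choice of $\epsilon$ gives $\Lambda/\epsilon^2\le sT\epsilon/4$, and the regret bound follows.

For dyadic $y\ge\epsilon$, inequality (6) and Lemma 3 show that at most $9N(y)/p$ rounds have $\psi_t>5y$. Apply Lemma 4 with $y_0\in[\epsilon,2\epsilon)$, and use $\Lambda/(p\epsilon)\le LT\epsilon^2/4$. ∎

## E. Proofs of the Lower Bounds

In both constructions, the first coordinate of $\theta_*$ equals $4$. A known mean $g(b)$ with $|b|\le4$ is realized by the feature $(b/4,0,\dots,0)$.

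Both proofs have the same structure. A small violation limits the reward gained from unfair decisions. Together with a small regret, this limits the number of informative observations. A standard testing argument then applies.

### E.1. Proof of Theorem 3

**Construction.** Put
$$m=n-1,\qquad \ell=L/2,\qquad \gamma=4s/L\le1/8,\qquad h=\eta/20,\qquad Z=\min\{1/32,1/L\}.$$
For $\omega\in\{\pm1\}^m$, let $\theta_\omega=(4,\eta\omega/\sqrt m)$. The attribute is independent of the covariates, with $\mathbb P(a_t=0)=p$.

With probability $1-2Z\ell$, the context offers one decision, with zero features. Otherwise it carries an offset $z$, uniform on $[-Z,Z]$, and offers the following decisions.

- There is a *safe* decision with mean $g(\eta)+\tau+z-\gamma$ under both attributes.
- If $z\notin[-h,0]$, there is one *risky* decision. Its means are $g(\eta)+\tau+z$ under $a=1$ and $g(\eta)$ under $a=0$.
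- If $z\in[-h,0]$, there is a risky decision for each $\xi\in\{\pm1\}^m$. Its mean under $a=1$ is $g(\eta)+\tau+z$. Its feature under $a=0$ is $(0,\xi/\sqrt m)$.

Only the last feature has a mean that depends on $\omega$. For every $z$, the least effect of a risky decision is $\tau+z$. If $\xi$ differs from $\omega$ in a fraction $f$ of its coordinates, then
$$c(\xi)-\tau=z+g(\eta)-g(\eta(1-2f))\ge h(8f-1),\tag{11}$$
because $\dot g\ge1/5$ on $[-\eta,\eta]$.

For $\eta\le y<1/4$, the event $I_t(y)=1$ requires $|z|\le y$, which has probability at most $Ly$. For $y\ge1/4$ we have $Ly\ge1$. So (1) holds. Since $3\epsilon_0\le Z$, the left side of (2) equals $(1-p)\gamma\ell y\ge sy$. The instances thus belong to the stated class.

**Few informative observations.** Call a round a *test* if $a_t=1$ and $z\in[-h,0]$. The expected number of tests is $J=(1-p)\ell hT\ge\ell hT/2$. Define three counts:

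- $N$ counts risky plays with $a_t=0$ and $z\in[-h,0]$. Each loses at least $1/16$ in reward.
- $M$ counts safe plays in tests. Each loses $\gamma$.
- $G$ counts risky plays with $a_t=1$ and $z>0$. Each gains $\gamma$ and violates the constraint by $z$.

Only the plays counted by $G$ have negative regret. Splitting them according to whether $z\le y$, we obtain, for every $y>0$,
$$\mathcal R\ge N/16+\gamma M-\gamma G,\qquad\mathbb EG\le\ell yT+\mathbb E\mathcal V/y.\tag{12}$$

Let $\delta=1/100$. Suppose, for a contradiction, that for every $\omega$,
$$\mathbb E\mathcal R\le\delta\gamma\ell hT,\qquad\mathbb E\mathcal V\le\delta^2\ell h^2T.\tag{13}$$
Taking $y=\delta h$ in (12) gives $\mathbb EN/16+\gamma\mathbb EM\le3\delta\gamma\ell hT$. Hence $\mathbb EM\le6\delta J$ and $\mathbb EN\le\gamma\ell hT$. The context law also gives $\mathbb EN\le p\ell hT$. Consequently,
$$\mathbb EN\le hT\min\{2s,pL/2\}\le\frac{4hn^2}{\eta^3}\le\frac{4m^2}{5\eta^2}.$$

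**Testing.** We use Assouad's method. The KL divergence between Bernoulli laws with logits $b$ and $b'$ is at most $(b-b')^2/8$. Flipping one coordinate of $\omega$ changes each informative logit by $2\eta/m$. By the chain rule, the two laws of the history have divergence at most $2/5$. By Pinsker's inequality, their total variation distance is at most $1/2$.

In a test, let $\xi_t$ be the vector played, or the all-ones vector if the safe decision is played. Whether a round is a test is independent of the past, and the context law does not depend on $\omega$. So for uniform $\omega$, conditionally on a test, each coordinate of $\xi_t$ is wrong with probability at least $1/4$.

Sum (11) over the tests, subtracting $8h$ for each safe play. Averaged over $\omega$, this gives
$$\mathbb E\mathcal V\ge h(2J-J-8\mathbb EM)\ge hJ(1-48\delta)\ge\ell h^2T/4.$$
This contradicts (13). Finally, $\delta\gamma\ell hT=10^{-3}sT\eta$ and $\delta^2\ell h^2T\ge10^{-7}LT\eta^2$. ∎

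### E.2. Proof of Theorem 4

**Construction.** In model (a), the offset $z$ is uniform on $[-1/16,1/16]$, and the attribute is an independent fair coin. The safe decision has mean $5/8+z$ under both attributes. The risky decision has mean $3/4+z$ under $a=1$ and mean $1/2+\varphi$ under $a=0$. The last mean uses the feature $(0,1)$, with $\theta_*=(4,g^{-1}(1/2+\varphi))$.

The risky decision is fair exactly when $z\le z_\varphi:=\tau-1/4+\varphi$, and $|z_\varphi|\le1/32$.

Model (b) makes one change. In rounds with $a_t=0$, the counterfactual mean of the risky decision becomes $1/8$. Formally, $u_t$ now includes the coin, so overlap fails. Each informative play then violates the constraint by at least $1/16$. The factual features still span $\mathbb R^2$.

In both models, (1) holds for some $L$, and $v$ is linear near $\tau$ with slope $1/2$. So $\tau$ is priced.

**Few informative observations.** Call $\varphi$ *good* if $\mathbb E_\varphi\mathcal R\le\delta hT$ and $\mathbb E_\varphi\mathcal V\le\delta^2h^2T$. Suppose that $\varphi$ is good and that $\varphi'=\varphi-2h$ lies in the parameter interval.

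Call a round a test if $a_t=1$ and $z\in[z_\varphi-h,z_\varphi]$. There are $4hT$ tests in expectation. Let $N$ count risky plays with $a_t=0$, let $M$ count safe plays in tests, and let $G$ count risky plays with $a_t=1$ and $z>z_\varphi$. As in (12), under $\varphi$ we have
$$\mathcal R\ge N/32+M/8-G/8,\qquad\mathbb E_\varphi G\le4\delta hT+\frac{\mathbb E_\varphi\mathcal V}{\delta h}\le5\delta hT.$$
Thus $\mathbb E_\varphi N\le52\delta hT$ and $\mathbb E_\varphi M\le13\delta hT$. In model (b) we also have $\mathbb E_\varphi N\le16\delta^2h^2T$.

**Testing.** Each informative outcome contributes at most $17h^2$ to the KL divergence from $\varphi$ to $\varphi'$. The total is at most $884\delta$ in model (a) and $272\delta^2$ in model (b). In both cases, the total variation distance is at most $1/2$.

The conditional probability of a safe play in a test therefore rises by at most $1/2$ under $\varphi'$. So
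$$\mathbb E_{\varphi'}M\le13\delta hT+2hT\le3hT.$$
Under $\varphi'$, each risky play in a test violates the constraint by at least $h$. Hence $\mathbb E_{\varphi'}\mathcal V\ge h^2T$, and $\varphi'$ is not good.

The good set is therefore disjoint from its translate by $-2h$. Both sets lie in an interval of length $1/32+2h$, so the good set has measure at most $1/64+h$. Its complement in the parameter interval has measure at least $1/64-h\ge1/128$. ∎
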